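\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hcal}{\mathcal{H}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Relaxed Kaczmarz Algorithms for Exponential Systems:\\
A Real-Variable Proof of $\lambda$-Effectiveness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Jeong, Jorgensen, Kwon and Song: for a relaxation parameter $\lambda\in(0,2)$ other than $1$, the Kaczmarz algorithm along $\{e^{2\pi inx}\}_{n\ge0}$ recovers every function in $L^2(\mu)$ exactly when $\mu$ is singular. The theorem's coefficient and integral criteria are included. The proof rests on one identity for the limiting error of the algorithm. Evaluating it at indicator functions of intervals shows that singularity is sufficient, and Bessel's inequality shows that it is necessary. Inner functions, boundary limits of Poisson integrals and the F.~and M.~Riesz theorem are not used. The Kwapie\'n--Mycielski theorem for $\lambda=1$ follows in a few more lines.
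\end{abstract}

\section{Introduction}

An online method sees its data one measurement at a time, and the first question about it is whether its error tends to zero. The Kaczmarz algorithm is a basic example. At each step it corrects the current estimate along one unit vector, and its relaxed version multiplies the correction by a parameter $\lambda\in(0,2)$. A sequence of unit vectors is called \emph{$\lambda$-effective} if this procedure recovers every vector of the space.

For the exponentials $\{e^{2\pi inx}\}_{n\ge0}$ in $L^2(\mu)$, the answer depends on the measure $\mu$. Kwapie\'n and Mycielski \cite{KM} proved that the system is $1$-effective in its closed span precisely when $\mu$ is singular or is Lebesgue measure. Herr and Weber \cite{HW} deduced Fourier expansions for all singular measures. Jeong, Jorgensen, Kwon and Song \cite[Theorem~7.7]{JJKS} then showed that for $\lambda\ne1$ the criterion is singularity alone. Their proof uses an explicit formula for the auxiliary sequence, a family of shift identities, the F.~and M.~Riesz theorem, the boundary theory of Herglotz integrals, and a M\"obius transformation that produces an inner function.

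The purpose of the present paper is to prove their theorem without these tools. We work with the limiting error of the algorithm, which is a seminorm $q$ on $L^2(\mu)$, and proceed as follows.

\begin{itemize}
\item \textbf{Reduction to one number.} Stationarity gives an identity for $q$. It shows that $q$ vanishes everywhere once it vanishes at the constant function $e_0$.

\item \textbf{Sufficiency of singularity.} Applied to indicators of intervals, the same identity bounds $\lambda(2-\lambda)q(e_0)^2$ by $4\pi$ times the length of any open set that carries $\mu$.

\item \textbf{Necessity of singularity.} If $q=0$, then $e_0$ can be expanded in arbitrarily high frequencies with coefficients of fixed $\ell^2$ norm. Bessel's inequality then excludes an absolutely continuous part.
\end{itemize}

Several ideas come from earlier work. The energy identity \eqref{eq:energy}, and the reduction of effectiveness to a single coefficient sum, are in \cite{KM,JJKS}; we rederive both. Hardy space and model space treatments of $\lambda=1$ appear in \cite{HS,AG}, and Berner and Weber \cite{BW} describe the stationary algorithm by a rank-one perturbation of a unitary operator. The seminorm $q$ is the usual asymptotic seminorm of a contraction \cite{NF}. In model theory its vanishing is related to singularity through the characteristic function, using either Aleksandrov--Clark theory or dilations and the Kato--Rosenblum theorem; see Douglas and Liaw \cite{DL}. Our interval estimate adapts a device from trace class perturbation theory \cite{CP,V}, as explained in Remark~\ref{rmk:trace}. Indicators of arcs also serve as test functions in Berner, Herr and Jorgensen \cite[Lemma~4.5]{BHJ}, who take effectiveness as known and study unconditional convergence. Our contribution is the direct argument of Section~\ref{sec:main}, which assumes no result from these works.

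\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and introduces the limiting error. Section~\ref{sec:main} states and proves the equivalence theorem and then treats $\lambda=1$. Section~\ref{sec:conclusion} concludes.

\section{The Relaxed Kaczmarz Algorithm and Its Limiting Error}
\label{sec:prelim}

\subsection{Preliminaries: the iteration and the generating function}

Let $\mu$ be a Borel probability measure on $[0,1)$, identified with the circle $\T$. We write $|E|$ for the Lebesgue measure of a set $E$ and $\chi_E$ for its indicator. In $L^2(\mu)$, with $\inner{f,g}=\int\overline f g\,d\mu$, put
\[
e_n(x)=e^{2\pi inx},\qquad P_nf=\inner{e_n,f}\,e_n,\qquad
\widehat\mu(n)=\int e^{-2\pi inx}\,d\mu(x)\qquad(n\in\Z),
\]
so that $\inner{e_n,e_k}=\widehat\mu(n-k)$. Fix $\lambda\in(0,2)$. The relaxed Kaczmarz iterates of $f\in L^2(\mu)$ are
\[
w_{-1}=0,\qquad w_n=w_{n-1}+\lambda P_n(f-w_{n-1})\quad(n\ge0).
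\]

Two of the conditions in the theorem involve the following functions on the unit disk $\D$:
\[
F(z)=\int\frac{d\mu(x)}{1-ze^{-2\pi ix}}=\sum_{n\ge0}\widehat\mu(n)z^n,
\qquad
A(z)=\frac{\lambda}{1-\lambda+\lambda F(z)}=\sum_{n\ge0}\alpha_nz^n .
\]
Since $\Re\frac1{1-\zeta}>\frac12$ for $|\zeta|<1$, the denominator of $A$ has real part at least $1-\lambda/2>0$. Thus $A$ is analytic and bounded. Comparing coefficients in $A=\lambda-\lambda(F-1)A$ gives
\begin{equation}\label{eq:alpha}
\alpha_0=\lambda,\qquad \alpha_n=-\lambda\sum_{k=0}^{n-1}\widehat\mu(n-k)\,\alpha_k\quad(n\ge1).
\end{equation}
These are the numbers $\alpha_n^{(\lambda)}$ of \cite{JJKS}. The sum over compositions of $n$ that defines them there is the coefficient of $z^n$ in the expansion $A=\sum_{\ell\ge0}(-1)^\ell\lambda^{\ell+1}(F-1)^\ell$ near $0$.

\subsection{The limiting error as a seminorm}

Consider the error operators of the algorithm started at index $1$:
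\[
T_0=I,\qquad T_n=(I-\lambda P_n)\cdots(I-\lambda P_1).
\]
For $g\in L^2(\mu)$ and $n\ge1$, set $c_n=c_n(g)=\lambda\inner{e_n,T_{n-1}g}$. Then $T_ng=T_{n-1}g-c_ne_n$, and expanding the square gives $\norm{T_ng}^2=\norm{T_{n-1}g}^2-\frac{2-\lambda}{\lambda}|c_n|^2$. Hence the limit
\[
q(g):=\lim_{n\to\infty}\norm{T_ng}
\]
exists, and
\begin{equation}\label{eq:energy}
T_ng=g-\sum_{k=1}^nc_ke_k,\qquad
q(g)^2=\norm g^2-\frac{2-\lambda}{\lambda}\sum_{k=1}^\infty|c_k|^2 .
\end{equation}
The function $q$ is a seminorm with $q(g)\le\norm g$. By polarization, the Hermitian form $[g,h]:=\lim_n\inner{T_ng,T_nh}$ also exists. It satisfies $[g,g]=q(g)^2$ and $|[g,h]|\le\norm g\norm h$.

\begin{lemma}[Shift identity]
For every $f\in L^2(\mu)$,
\begin{equation}\label{eq:shift}
\lim_{n\to\infty}\norm{f-w_n}=q\bigl(f-\lambda\inner{e_0,f}\,e_0\bigr)=q(e_1f).
\end{equation}
\end{lemma}

\begin{proof}
We have $f-w_n=T_n(I-\lambda P_0)f$. The unitary operator $Uf=e_1f$ satisfies $UP_k=P_{k+1}U$, so $UT_n(I-\lambda P_0)f=T_{n+1}Uf$. Take norms and let $n\to\infty$.
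\end{proof}

\section{\texorpdfstring{$\lambda$}{Lambda}-Effectiveness of the Exponential System}
\label{sec:main}

\subsection{The equivalence theorem}

Conditions (i)--(iv) below are those of \cite[Theorem~7.7]{JJKS}. We add (v), through which the proof runs.

\begin{theorem}[Jeong--Jorgensen--Kwon--Song]\label{thm:main}
Let $\mu$ be a Borel probability measure on $[0,1)$, and let $\lambda\in(0,2)$, $\lambda\ne1$. Let $\Hcal$ be either $L^2(\mu)$ or the closed span of $\{e_n\}_{n\ge0}$ in it. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{$\lambda$-effectiveness:} $\norm{f-w_n}\to0$ for every $f\in\Hcal$.
\item \textbf{Coefficient sum:} $\displaystyle\sum_{n=1}^\infty|\alpha_n|^2=\frac{\lambda^3}{2-\lambda}$.
\item \textbf{Integral identity:} $\displaystyle\int_0^{2\pi}|A(e^{it})-\lambda|^2\,\frac{dt}{2\pi}=\frac{\lambda^3}{2-\lambda}$.
\item \textbf{Singularity:} $\mu$ and Lebesgue measure are mutually singular.
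\item \textbf{Vanishing at the constant function:} $q(e_0)=0$.
\end{enumerate}
\end{theorem}

As usual, $A(e^{it})$ in (iii) denotes the almost everywhere radial limit of the bounded analytic function $A$.

\subsection{Proof of \texorpdfstring{(i) $\iff$ (v)}{(i) iff (v)}: reduction to the constant function}
\label{sec:reduction}

For $f=e_0$, the limit in \eqref{eq:shift} is $|1-\lambda|\,q(e_0)$, so (i) implies (v). This is the only use of $\lambda\ne1$.

Conversely, let $q(e_0)=0$. Adding a multiple of $e_0$ to a vector then leaves $q$ unchanged, so \eqref{eq:shift} gives $q(f)=q(e_1f)$ for all $f$. Hence $q(e_n)=q(e_0)=0$ for all $n\in\Z$. Trigonometric polynomials are dense in $L^2(\mu)$, so $q$ vanishes identically. By \eqref{eq:shift}, $w_n\to f$ for every $f\in L^2(\mu)$. \qed

\subsection{Proof of \texorpdfstring{(v) $\iff$ (ii) $\iff$ (iii)}{(v) iff (ii) iff (iii)}: the two numerical criteria}

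Take $g=\lambda e_0$. If $T_{n-1}g=\sum_{k=0}^{n-1}\alpha_ke_k$, as is the case for $n=1$, then \eqref{eq:alpha} gives $c_n=-\alpha_n$, and so $T_ng=\sum_{k=0}^{n}\alpha_ke_k$. By induction $c_n=-\alpha_n$ for all $n\ge1$, and \eqref{eq:energy} reads
\[
\lambda^2q(e_0)^2=\lambda^2-\frac{2-\lambda}{\lambda}\sum_{n=1}^\infty|\alpha_n|^2 .
\]
Thus (v) is equivalent to (ii). The left sides of (ii) and (iii) are equal by Parseval's identity for $A(z)-\lambda=\sum_{n\ge1}\alpha_nz^n$. \qed

\subsection{Proof of \texorpdfstring{(iv) $\implies$ (v)}{(iv) implies (v)}: testing on intervals}

For an interval $J\subset[0,1)$, put
\[
\tau(J)=2\lambda\Re\,[e_0,\chi_J]-\lambda^2q(e_0)^2\mu(J).
\]
We claim that
\begin{equation}\label{eq:interval}
\tau(J)\le4\pi|J| .
\end{equation}
If $\mu(J)=0$ then $\tau(J)=0$, so assume $\mu(J)>0$. Apply \eqref{eq:shift} to $f=\chi_J$ and expand the square:
\[
q(e_1\chi_J)^2=q\bigl(\chi_J-\lambda\mu(J)e_0\bigr)^2=q(\chi_J)^2-\mu(J)\,\tau(J).
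\]
Fix $a\in J$. On $J$, the function $e_1$ differs from the unimodular constant $e_1(a)$ by at most $2\pi|J|$. Since $q(\chi_J)=q(e_1(a)\chi_J)$, it follows that
\[
|q(\chi_J)-q(e_1\chi_J)|\le\norm{(e_1(a)-e_1)\chi_J}\le2\pi|J|\sqrt{\mu(J)} .
\]
Also $q(\chi_J)+q(e_1\chi_J)\le2\sqrt{\mu(J)}$. Multiplying these two bounds gives $\mu(J)\tau(J)\le4\pi|J|\,\mu(J)$, which proves \eqref{eq:interval}.

Now let $\mu$ be singular and let $\varepsilon>0$. There is a relatively open set $G\subset[0,1)$ with $\mu(G)=1$ and $|G|<\varepsilon$. Write $G$ as a finite or countable union of disjoint intervals $J_k$. Then $\sum_k\mu(J_k)=1$, and $\sum_k\chi_{J_k}$ converges to $e_0$ in $L^2(\mu)$. As $[e_0,\cdot\,]$ is continuous,
\[
\lambda(2-\lambda)\,q(e_0)^2=\sum_k\tau(J_k)\le4\pi|G|<4\pi\varepsilon .
\]
Since $\lambda(2-\lambda)>0$ and $\varepsilon$ is arbitrary, $q(e_0)=0$. \qed

\subsection{Proof of \texorpdfstring{(v) $\implies$ (iv)}{(v) implies (iv)}: expansions in high frequencies}

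By Section~\ref{sec:reduction}, (v) implies that $q$ vanishes identically. Let $N\ge1$, apply \eqref{eq:energy} to $g=e_{-N}$, and multiply the resulting expansion by $e_N$. With $c_k=c_k(e_{-N})$, we obtain
\[
e_0=\sum_{k=1}^\infty c_k\,e_{N+k}\quad\text{in }L^2(\mu),
\qquad
\sum_{k=1}^\infty|c_k|^2=\frac{\lambda}{2-\lambda}.
\]
Let $\rho$ be the density of the absolutely continuous part of $\mu$, and let $h=\min(\rho,1)$. Since $h\,dx\le d\mu$, the series also converges in $L^2(h\,dx)$ and may be integrated term by term against $h\,dx$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\int_0^1h\,dx\Bigr)^2\le\frac{\lambda}{2-\lambda}\sum_{n>N}\Bigl|\int_0^1e_nh\,dx\Bigr|^2 .
\]
Because $h$ is bounded, Bessel's inequality in $L^2(dx)$ shows that the right side tends to $0$ as $N\to\infty$. Hence $h$, and with it $\rho$, vanishes Lebesgue almost everywhere, and $\mu$ is singular. Theorem~\ref{thm:main} is proved. \qed

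\begin{remark}[Origin of the interval estimate]\label{rmk:trace}
Write $[g,h]=\inner{g,Qh}$. Then \eqref{eq:shift} says that $U^*QU=(I-\lambda P_0)Q(I-\lambda P_0)$. So $Q-U^*QU$, which is the commutator of $U$ and $U^*Q$, has rank at most two and trace $\lambda(2-\lambda)q(e_0)^2$. It is a known principle that a trace class commutator with a unitary operator of singular spectral measure has trace zero. The reason is that cutting the spectrum into short intervals diagonalizes the unitary up to an error of small trace norm; compare \cite{CP,V}. This principle suggested \eqref{eq:interval}, and the proof above does not rely on it.
\end{remark}

\subsection{The exceptional case \texorpdfstring{$\lambda=1$}{lambda=1}}

Every implication above except (i) $\implies$ (v) holds for $\lambda=1$ as well. The shift identity also shows where the one exceptional measure comes from.

\begin{corollary}[Kwapie\'n--Mycielski \cite{KM}]
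The system $\{e_n\}_{n\ge0}$ is $1$-effective in its closed span if and only if $\mu$ is singular or is Lebesgue measure.
\end{corollary}

\begin{proof}
For singular $\mu$, use (iv) $\implies$ (v) $\implies$ (i). For Lebesgue measure, the $w_n$ are the partial sums of an orthonormal expansion.

Conversely, suppose that the system is $1$-effective, and let $n\ge1$. Taking $f=e_{n-1}$ and $f=e_n$ in \eqref{eq:shift} gives $q(e_n)=0$ and $q(e_n-\widehat\mu(-n)e_0)=0$. Therefore $|\widehat\mu(n)|\,q(e_0)=0$. Either $q(e_0)=0$, and $\mu$ is singular, or $\widehat\mu(n)=0$ for all $n\ne0$, and $\mu$ is Lebesgue measure.
\end{proof}

\section{Conclusion and Future Directions}
\label{sec:conclusion}

We have derived the characterization of $\lambda$-effective exponential systems from the two identities \eqref{eq:energy} and \eqref{eq:shift}. Beyond Hilbert space algebra, the equivalence of effectiveness and singularity uses four textbook facts: the density of trigonometric polynomials, the outer regularity of Lebesgue measure, the Lebesgue--Radon--Nikodym decomposition, and Bessel's inequality. Analytic functions appear only in connection with conditions (ii) and (iii), which are stated in terms of them.

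\paragraph{Discussion and future work.}
We passed to the limit in $n$ at the outset, so the proof as written gives no rate of convergence. Since $\mu$ enters the sufficiency argument only through its coverings by intervals, a natural continuation is to carry out the estimate at a finite horizon and relate the error to covering numbers.

\end{document}
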